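# A Block-Free Proof of Rademacher Complexity Bounds for β-Mixing Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the two Rademacher complexity bounds of Mohri and Rostamizadeh for stationary $\beta$-mixing sequences, with their exact constants and for all admissible parameters. The proof uses no independent blocks and no coupling or decoupling theorem. It bounds the indicator of a large deviation by a hinge function. Convexity of the hinge reduces the sample to a subsample of well-separated points, and its Lipschitz property lets us replace these points, one at a time, by independent ones. The only result quoted without proof is Hoeffding's lemma. The same argument also gives a bound valid at every confidence level.

## 1 Introduction

For an i.i.d. sample, Rademacher generalization bounds follow from two short arguments, McDiarmid's inequality and symmetrization [3, 10, 13]. Both rely on independence, which fails when the observations come from a time series or a Markov chain. A common substitute is to assume that the process is stationary and $\beta$-mixing.

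Yu [16] analyzed this scenario by comparing the sample with a sequence of independent blocks. Mohri and Rostamizadeh [14] used that technique to prove two bounds, in terms of the Rademacher complexity and of its empirical version. Both the technique and the bounds remain in use [5, 7]. Kuznetsov and Mohri [11] and Barrera and Gobet [2] avoid blocks by splitting the sample into interleaved subsamples. However, their union bound multiplies the failure probability by the number of subsamples, so this route does not recover the bounds of [14]. Abélès et al. [1] obtain PAC-Bayesian bounds with an additive mixing term, under an almost sure bound on conditional expectations, whereas $\beta$-mixing gives such control only on average. Lauer [12] states bounds with no mixing term, but the concentration inequality behind them fails when all observations equal the same random bit. To our knowledge, the earlier proofs of the bounds of [14] at full strength all use blocks.

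This paper proves these bounds without blocks. The proof in [14] separates odd from even blocks, invokes Yu's decoupling result, and lifts the hypotheses to functions of blocks. It then carries out concentration and symmetrization for the lifted class, and converts the complexity of that class back to the complexity of the original one. A second decoupling gives the empirical bound. Here, dependence is handled by one telescoping sum (Lemma 1) and one chain of inequalities (Proposition 1), which serve for both theorems. The two i.i.d. arguments are used unchanged.

The simplification comes from the choice of test function. An indicator is not convex, which is why it leads to a union bound over subsamples. An exponential is convex, but it amplifies the mixing error exponentially. A hinge function lying between the two is both convex and Lipschitz, and a suitable slope gives the constants of [14].

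Each ingredient has a history. Interleaved subsamples appear in [2, 11] and at the end of the proof of Lemma 2 of [14]. Averaging over subsamples inside a convex function is due to Hoeffding [8, Section 5]; see also Janson [9]. Hinge functions were used to derive tail bounds by Bentkus [4] and Panchenko [15]. Lemma 1 is a Lindeberg-type replacement argument, similar to the induction behind Yu's result, and it can also be deduced from Berbee's coupling [2, Lemma 2.10]. Measuring the cost of dependence in $L^1$ is the approach of Dedecker and Prieur [6]. Our contribution is to combine these ideas so that blocks can be dropped at no loss.

Section 2 fixes the scenario and the notation. Section 3 proves the concentration inequality. Section 4 derives the two bounds of [14] and an extension to all confidence levels.

## 2 Preliminaries

We work in the scenario of [14]. As is implicit there, suprema are taken to be measurable and conditional distributions to exist.

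### 2.1 Mixing Sequences

Let $(z_t)_{t\in\mathbb Z}$ be a sequence of random variables with values in a space $Z$. We assume that it is *stationary*, that is, its distribution is invariant under time shifts, and we denote by $P$ the common distribution of the $z_t$.

**Definition 1** ($\beta$-mixing). *Let $\sigma_i^j$ be the $\sigma$-algebra generated by $z_t$, $i\le t\le j$. For $k\ge1$, let*

$$\beta(k)=\sup_n\ \mathbf E\Big[\sup_{A\in\sigma_{n+k}^{\infty}}\big|\Pr[A\mid\sigma_{-\infty}^n]-\Pr[A]\big|\Big].$$

*The sequence is $\beta$-mixing if $\beta(k)\to0$.*

The coefficients $\beta(k)$ are non-increasing. Write $\|Q-P\|=\sup_A|Q(A)-P(A)|$. Restricting Definition 1 to events that involve only $z_{n+k}$ shows that the conditional distribution $Q$ of $z_{n+k}$ given $\sigma_{-\infty}^n$ satisfies

$$\mathbf E\,\|Q-P\|\le\beta(k). \tag{1}$$

Also, for any distribution $Q$ and any function $u$ with values in an interval $[b,b+c]$,

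$$\int u\,dQ-\int u\,dP=\int_b^{b+c}\big(Q(u>s)-P(u>s)\big)\,ds\le c\,\|Q-P\|. \tag{2}$$

### 2.2 Rademacher Complexity

Throughout, $a$ and $\mu$ are positive integers, $m=2a\mu$, and $S=(z_1,\dots,z_m)$ is the training sample. We denote by $\widetilde S=(\tilde z_1,\dots,\tilde z_\mu)$ an i.i.d. sample drawn from $P$.

**Definition 2** (Rademacher complexity). *Let $H$ be a set of real-valued functions on $Z$, and let $\sigma_1,\dots,\sigma_\mu$ be independent uniform signs. For $T=(x_1,\dots,x_\mu)\in Z^\mu$, define*

$$\widehat{\mathfrak R}_T(H)=\frac2\mu\,\mathbf E_\sigma\Big[\sup_{h\in H}\Big|\sum_{i=1}^\mu\sigma_ih(x_i)\Big|\Big],\qquad \mathfrak R_\mu^{\widetilde D}(H)=\mathbf E\big[\widehat{\mathfrak R}_{\widetilde S}(H)\big].$$

Let $R(h)=\int h\,dP$, and let $\widehat R_T(h)$ be the average of $h$ over a sample $T$ of any size. Our goal is to bound $\Phi(S)$, where

$$\Phi(T)=\sup_{h\in H}\big(R(h)-\widehat R_T(h)\big).$$

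We say that $H$ is *bounded by $M$* if its members take values in an interval of length $M$, such as $[0,M]$. We assume $M>0$, the case $M=0$ being trivial.

This is the meaning used in the proof of Proposition 2 of [14], and Theorem 1 would be false if it meant only $|h|\le M$. To see this, take i.i.d. uniform signs, the single hypothesis $h(z)=z$, $a=M=1$, and $\delta=4^{-\mu}/2$. Then $\Phi(S)=1$ with probability $2\delta$, while the asserted bound on $\Phi(S)$ tends to $\sqrt{\log 2}<1$ as $\mu\to\infty$.

## 3 Proof Components

A function $g\colon Z^\mu\to\mathbb R$ has *differences bounded by $c$* if changing one argument changes its value by at most $c$. For such a function, define the partial averages

$$g_i(x_1,\dots,x_i)=\mathbf E\big[g(x_1,\dots,x_i,\tilde z_{i+1},\dots,\tilde z_\mu)\big],\qquad 0\le i\le\mu.$$

Thus $g_0=\mathbf E[g(\widetilde S)]$ and $g_\mu=g$. For $i\ge1$ and fixed $x_1,\dots,x_{i-1}$, the definition gives the following property:

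$(\ast)$ *The function $g_i(x_1,\dots,x_{i-1},\cdot)$ takes values in an interval of length $c$, and its mean under $P$ is $g_{i-1}(x_1,\dots,x_{i-1})$.*

### 3.1 Interleaved Subsamples

Split $S$ into $2a$ subsamples of $\mu$ points each:

$$S^j=(z_j,\ z_{j+2a},\ \dots,\ z_{j+2a(\mu-1)}),\qquad j=1,\dots,2a.$$

The subsample called $S_\mu$ in [14] is any fixed one of these. Since $\widehat R_S(h)$ is the average of the $\widehat R_{S^j}(h)$,

$$\Phi(S)\le\frac1{2a}\sum_{j=1}^{2a}\Phi(S^j). \tag{3}$$

The next lemma is the only place where mixing is used.

**Lemma 1.** *If $g$ has differences bounded by $c$, then, for every $j$,*

$$\mathbf E[g(S^j)]\le\mathbf E[g(\widetilde S)]+(\mu-1)\,c\,\beta(2a).$$

*Proof.* Write $S^j=(x_1,\dots,x_\mu)$. For $i\ge2$, condition on the process up to the time of $x_{i-1}$, and let $Q_i$ be the conditional distribution of $x_i$. By $(\ast)$, (2) and (1),

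$$\mathbf E\big[g_i(x_1,\dots,x_i)-g_{i-1}(x_1,\dots,x_{i-1})\big]\le c\,\mathbf E\,\|Q_i-P\|\le c\,\beta(2a).$$

Sum over $i=2,\dots,\mu$, and note that $\mathbf E[g_1(x_1)]=g_0$ because $x_1$ has distribution $P$. $\square$

### 3.2 Concentration Inequality

We use McDiarmid's inequality for i.i.d. samples in its exponential form. Its standard proof is included for completeness.

**Lemma 2** ([13]). *If $g$ has differences bounded by $c$ and $\mathbf E[g(\widetilde S)]=0$, then $\mathbf E[e^{\lambda g(\widetilde S)}]\le e^{\lambda^2\mu c^2/8}$ for all $\lambda>0$.*

*Proof.* Hoeffding's lemma [8] states that $\mathbf E[e^{\lambda V}]\le e^{\lambda\mathbf E[V]+\lambda^2c^2/8}$ for any random variable $V$ with values in an interval of length $c$. Evaluate the $g_i$ on $\widetilde S$ and apply this conditionally on $\tilde z_1,\dots,\tilde z_{i-1}$. By $(\ast)$, we obtain $\mathbf E[e^{\lambda g_i}]\le e^{\lambda^2c^2/8}\,\mathbf E[e^{\lambda g_{i-1}}]$ for $i=1,\dots,\mu$. Since $g_0=0$, the claim follows. $\square$

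We now come to the main step.

**Proposition 1.** *Let $f$ have differences bounded by $1/\mu$, and let $F=\frac1{|J|}\sum_{j\in J}f(S^j)$ for a fixed non-empty set $J\subseteq\{1,\dots,2a\}$. Then, for all $\epsilon>0$,*

$$\Pr\big[F>\mathbf E[f(\widetilde S)]+\epsilon\big]\le2e^{-2\mu\epsilon^2}+2(\mu-1)\beta(2a).$$

*Proof.* Subtract a constant so that $\mathbf E[f(\widetilde S)]=0$. Any two values of $f$ differ by at most $1$, so $f\le1$ and we may assume $\epsilon\le1$. Consider the convex function

$$\psi(x)=\big(1+2\mu\epsilon(x-\epsilon)\big)_+,$$

where $t_+=\max(t,0)$. The inequality $2+y\le e^{1+y}$, with $y=4\mu\epsilon(x-\epsilon)$, and the fact that $e/2<2$ give the upper bound in

$$1_{x>\epsilon}\le\psi(x)\le2e^{4\mu\epsilon(x-\epsilon)}. \tag{4}$$

Since $\psi$ is $2\mu\epsilon$-Lipschitz, $\psi\circ f$ has differences bounded by $2\epsilon\le2$. Therefore,

$$
\begin{aligned}
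\Pr[F>\epsilon]&\le\mathbf E[\psi(F)] &&\text{(by (4))}\\
&\le\frac1{|J|}\sum_{j\in J}\mathbf E\big[\psi(f(S^j))\big] &&\text{(convexity of }\psi)\\
&\le\mathbf E\big[\psi(f(\widetilde S))\big]+2(\mu-1)\beta(2a) &&\text{(Lemma 1)}\\
&\le2e^{-4\mu\epsilon^2}\,\mathbf E\big[e^{4\mu\epsilon f(\widetilde S)}\big]+2(\mu-1)\beta(2a) &&\text{(by (4))}\\
&\le2e^{-2\mu\epsilon^2}+2(\mu-1)\beta(2a). &&\text{(Lemma 2)}\qquad\square
\end{aligned}
$$

### 3.3 Bound on the Expectation

The expectation in Proposition 1 is over an ordinary i.i.d. sample, so the usual symmetrization [3, 10] applies as it stands. Let $(\tilde z_i')$ be an independent copy of $\widetilde S$. Then

$$
\begin{aligned}
\mathbf E[\Phi(\widetilde S)]&\le\mathbf E\Big[\sup_{h\in H}\frac1\mu\sum_{i=1}^\mu\big(h(\tilde z_i')-h(\tilde z_i)\big)\Big]\\
&=\mathbf E\Big[\sup_{h\in H}\frac1\mu\sum_{i=1}^\mu\sigma_i\big(h(\tilde z_i')-h(\tilde z_i)\big)\Big]\le\mathfrak R_\mu^{\widetilde D}(H).
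\end{aligned}\tag{5}
$$

The three steps use Jensen's inequality, invariance under exchanging $\tilde z_i$ and $\tilde z_i'$, and the triangle inequality.

## 4 Rademacher Generalization Bounds

### 4.1 General Bounds

The following two statements are Theorems 1 and 2 of [14].

**Theorem 1** (Rademacher complexity bound). *Let $H$ be bounded by $M$, and let $S$ be a sample of size $m=2a\mu$ from a stationary $\beta$-mixing sequence. Let $\delta\in(0,1)$ satisfy $\delta'=\delta-2(\mu-1)\beta(a)>0$. Then, with probability at least $1-\delta$, every $h\in H$ satisfies*

$$R(h)\le\widehat R_S(h)+\mathfrak R_\mu^{\widetilde D}(H)+M\sqrt{\frac{\log\frac2{\delta'}}{2\mu}}.$$

*Proof.* On $Z^\mu$, the function $f=\Phi/M$ has differences bounded by $1/\mu$. Apply Proposition 1 with $J=\{1,\dots,2a\}$. By (3), (5) and $\beta(2a)\le\beta(a)$,

$$\Pr\big[\Phi(S)>\mathfrak R_\mu^{\widetilde D}(H)+M\epsilon\big]\le2e^{-2\mu\epsilon^2}+2(\mu-1)\beta(a). \tag{6}$$

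For $\epsilon=\sqrt{\log(2/\delta')/(2\mu)}$, the right-hand side equals $\delta$. $\square$

**Theorem 2** (Empirical Rademacher complexity bound). *Let $H$ and $S$ be as in Theorem 1, and let $S_\mu=S^j$ for a fixed $j$. Let $\delta\in(0,1)$ satisfy $\delta'=\delta-4(\mu-1)\beta(a)>0$. Then, with probability at least $1-\delta$, every $h\in H$ satisfies*

$$R(h)\le\widehat R_S(h)+\widehat{\mathfrak R}_{S_\mu}(H)+3M\sqrt{\frac{\log\frac4{\delta'}}{2\mu}}.$$

*Proof.* Changing one point of $T$ changes each sum $\sum_i\sigma_ih(x_i)$ by at most $M$. Hence $f(T)=-\widehat{\mathfrak R}_T(H)/(2M)$ has differences bounded by $1/\mu$, and Proposition 1 with $J=\{j\}$ gives

$$\Pr\big[\mathfrak R_\mu^{\widetilde D}(H)>\widehat{\mathfrak R}_{S_\mu}(H)+2M\epsilon\big]\le2e^{-2\mu\epsilon^2}+2(\mu-1)\beta(a). \tag{7}$$

For $\epsilon=\sqrt{\log(4/\delta')/(2\mu)}$, the right-hand sides of (6) and (7) both equal $\delta/2$. Outside these two events, $\Phi(S)\le\widehat{\mathfrak R}_{S_\mu}(H)+3M\epsilon$. $\square$

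The proofs show slightly more than is stated. Both theorems hold with $\beta(2a)$ in place of $\beta(a)$. Moreover, mixing enters only through (1), so it is enough to control how a single future observation depends on the past.

### 4.2 Arbitrary Confidence Levels

Changing the slope of the hinge removes the restriction on $\delta$.

**Theorem 3** (Bound for all confidence levels). *Let $H$ and $S$ be as in Theorem 1. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every $h\in H$ satisfies*

$$R(h)\le\widehat R_S(h)+\mathfrak R_\mu^{\widetilde D}(H)+M\sqrt{\frac{\log\frac1\delta}{2\mu}}+\frac{M\beta(2a)}{\delta}.$$

*Proof.* Let $f=(\Phi-\mathbf E[\Phi(\widetilde S)])/M$, and let $F$ be the average of $f(S^j)$ over all $j$. Set $\epsilon=\sqrt{\log(1/\delta)/(2\mu)}$, $\lambda=4\mu\epsilon$, and

$$\psi(x)=\big(1+\lambda(x-\epsilon)\big)_+\le e^{\lambda(x-\epsilon)}.$$

Convexity, Lemma 1 applied to $\psi\circ f$ with $c=\lambda/\mu$, and Lemma 2 give

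$$\mathbf E[\psi(F)]\le e^{-2\mu\epsilon^2}+\lambda\beta(2a)=\delta\,\psi\Big(\epsilon+\frac{\beta(2a)}\delta\Big).$$

Since $\psi$ is non-negative and non-decreasing, Markov's inequality yields $\Pr[F>\epsilon+\beta(2a)/\delta]\le\delta$. The result follows from (3) and (5). $\square$

For example, suppose that $\beta(k)=\beta_0k^{-r}$ with $\beta_0,r>0$, that $\mathfrak R_\mu^{\widetilde D}(H)=O(\mu^{-1/2})$, and that $\delta$ is fixed. The condition of Theorem 1 forces $\mu=O(m^{r/(r+1)})$, so its bound on $\Phi(S)$ is of order at least $m^{-r/(2r+2)}$. With $a$ of order $m^{1/(2r+1)}$, Theorem 3 gives $O(m^{-r/(2r+1)})$. The same exponent appears in [1] under the almost sure assumption made there.

## 5 Conclusion

We proved both Rademacher complexity bounds of Mohri and Rostamizadeh, with their original constants, by passing directly from the dependent sample to an i.i.d. one inside a hinge function. The argument uses only two properties of $\Phi$, bounded differences and the averaging inequality (3). It therefore applies to any other statistic with these properties, such as the norm of an empirical mean of bounded vectors.
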